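\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Fast Spherical Locality-Sensitive Hashing with\\ the Sharp Rate of Convergence and Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_*$ be the limiting exponent of cross-polytope locality-sensitive hashing for two fixed distances on $S^{d-1}$. We construct a hash family with far collision probability at most $e^{-L}$ and exponent $\rho_*+\frac{1-\rho_*}{2}\frac{\ln L}{L}+\OO(1/L)$. It uses $\OO(\ln d+L)$ random bits and is evaluated in time $\OO(d\ln L)+e^{\OO(\sqrt L)}$. In particular, time $\OO(d\ln\ln d)$ and $\OO(\ln^2d)$ bits give an error of $\OO(\ln\ln d/\ln^2d)$, which improves the time, the randomness and the rate in the theorems of Kennedy and Ward simultaneously. We prove that the second-order term, including its constant, is optimal among all hash families, for every pair of distances and $L\le d^{1/4}$. Finally, we show that for $d\ge\eps^{-5}$ the least number of random bits needed for exponent $\rho_*+\eps$ is $\log_2d+(\frac{1-\rho_*}{2}+o(1))\frac1\eps\log_2\frac1\eps$.
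\end{abstract}

\section{Introduction}

In the \textbf{$(R,c)$ near neighbor problem} one stores a finite set $P$ so that, whenever a query lies within distance $R$ of $P$, a point of $P$ within distance $cR$ of the query can be found quickly. The standard approach in high dimension is \textbf{locality-sensitive hashing} (LSH). The space is partitioned at random, and the query is compared only with the points in its own cell. We work on the Euclidean sphere $S^{d-1}$, and we fix $0<R<cR<2$ throughout.

\begin{definition}
Let $p_1\in(0,1]$ and $p_2\in(0,1)$. A distribution over functions $h$ on $S^{d-1}$ is an \textbf{$(R,cR,p_1,p_2)$-sensitive} hash family if $\Pr[h(x)=h(y)]$ is at least $p_1$ whenever $|x-y|\le R$, and at most $p_2$ whenever $|x-y|\ge cR$. The corresponding exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.
\end{definition}

Such a family gives a data structure with about $|P|^\rho$ hash tables \cite{IM}, so one wants $\rho$ to be small. The \emph{cross-polytope} family \cite{TT} multiplies $x$ by a $d\times d$ Gaussian matrix and returns the position and sign of the coordinate of largest absolute value.

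\begin{proposition}[Theorem 1 in \cite{AILRS}]\label{cp}
Under cross-polytope LSH, two points at distance $r\in(0,2)$ collide with a probability $p$ satisfying $\ln(1/p)=\frac{r^2}{4-r^2}\ln d+\OO_r(\ln\ln d)$.
\end{proposition}

Its exponent is therefore $\rho_*+\OO(\ln\ln d/\ln d)$, where
\[
\rho_*=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}.\qquad\text{We also put}\qquad \kappa_*=\frac{1-\rho_*}{2}.
\]
Each evaluation costs $\OO(d^2)$ operations. Kennedy and Ward \cite{KW} placed a fast Johnson--Lindenstrauss (JL) transform in front of a Gaussian matrix with $d'\le d$ rows. Their main theorem gives $\rho=\rho_*+o(1)$ in time $\OO(d\ln d)$, with a stated rate of $\OO(1/\ln d')$. A second theorem gives $\rho_*+o(1)$ with $\OO(\ln^9d)$ random bits. They ask how many random bits a prescribed rate of convergence requires.

\subsection{Our Contributions}

\subsubsection{Faster hashing with the sharp rate of convergence}

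The rate is governed by $L=\ln(1/p_2)$. Theorem~\ref{main} shows that, for large $L\le d^{1/4}$, the best exponent of any hash family is
\[
\rho_*+(\kappa_*+o(1))\frac{\ln L}{L},
\]
and attains it with an explicit family. Our scheme computes a short linear sketch of $x$ and then runs a pruned search in a random tree code, whose codewords play the role of the rows of the Gaussian matrix. The code has $e^{\Theta(L)}$ words, but the search visits only $e^{\OO(\sqrt L)}$ nodes. Hence $L$ can be as large as $c_0\ln^2d$, for a small constant $c_0>0$, while the time stays $\OO(d\ln\ln d)$. Table~\ref{tab} lists two choices of $L$.

The lower bound also corrects the rate stated in \cite{KW}. A family with $2d'$ values has error $\Omega(\ln\ln d'/\ln d')$ (Corollary~\ref{values}), so $\OO(1/\ln d')$ is not attainable by that scheme. The missing factor is the $\ln\ln d$ term of Proposition~\ref{cp}. The last row of the table improves on the stated rate as well.

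\subsubsection{The optimal number of random bits}

For fixed $R$ and $c$, Theorem~\ref{bits} answers the question about randomness. It determines the number of bits needed for exponent $\rho_*+\eps$, with the leading constants in both $d$ and $\eps$. The family that attains these constants is obtained by the probabilistic method. The explicit family of Theorem~\ref{main} is within a constant factor of it.

All of these results are asymptotic. The constants in the construction are large, and we make no claim about its speed in practice.

\begin{table}[h]
\centering\small
\caption{Hash families with limiting exponent $\rho_*$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
LSH family & Time & Random bits & $\rho-\rho_*$\\\hline
Cross-polytope \cite{AILRS} & $\OO(d^2)$ & $d^2$ Gaussians & $\OO(\ln\ln d/\ln d)$\\
Fast cross-polytope \cite{KW} & $\OO(d\ln d)$ & at least $d$ & stated as $\OO(1/\ln d)$\\
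Fast discrete cross-polytope \cite{KW} & $\OO(d\ln d)$ & $\OO(\ln^9d)$ & $o(1)$\\\hline
\textbf{Theorem \ref{main}}, $L=\ln d$ & $\OO(d\ln\ln d)$ & $\OO(\ln d)$ & $\OO(\ln\ln d/\ln d)$\\
\textbf{Theorem \ref{main}}, $L=c_0\ln^2d$ & $\OO(d\ln\ln d)$ & $\OO(\ln^2d)$ & $\OO(\ln\ln d/\ln^2d)$\\\hline
\end{tabular}
\end{table}

\subsection{Related work}

The closest earlier lower bound is Theorem 2 of \cite{AILRS}. It treats $cR=\sqrt2$ and gives a trade-off between $\rho$ and the number of hash values by comparing each cell with a spherical cap of the same measure. At that distance far points are essentially independent, so $p_2$ controls the measure of the cells. The first-order bound of \cite{MNP} uses the same fact. For $cR<\sqrt2$ this comparison loses a constant in the exponent. The log-convexity argument of O'Donnell, Wu and Zhou \cite{OWZ} does compare two positive correlations, but it matches $\rho_*$ only as $R\to0$. See \cite{Chr,AK} for discussion of the general case, and \cite{Tour} for a recent account of the sphere.

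Our lower bound studies an Ornstein--Uhlenbeck process conditioned on both endpoints, which is a Schr\"odinger bridge. Its conserved energy, the relation between that energy and the time derivative of the cost, and the use of Cauchy--Schwarz to bound one by the other are due to the work on energy-transport inequalities \cite{BCGL,CT}. The martingale drift is that of F\"ollmer, as used in \cite{Leh}. Related stochastic arguments give noise stability and anti-concentration estimates in \cite{Eld,EL}. The additional step here is a logarithmic gain, with its sharp constant, for indicator functions.

On the algorithmic side, hashing to the first cap that contains a point is the Spherical LSH of \cite{AR}. Decodable collections of caps appear in \cite{BDGL}, trees of caps in \cite{ALRW}, and pruned branching random walks in \cite{AK}. Our tree labels form a random convolutional code in the sense of Elias \cite{Eli}. The first stage of the sketch is a subsampled Hadamard transform \cite{AC}, applied in blocks as in \cite{AL}.

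The short-seed JL transform of \cite{KMN} and the halfspace generator of \cite{GKM} use at least order $L\ln L$ bits at failure probability $e^{-L}$. We avoid the factor $\ln L$ with an averaging sampler \cite{XZ}. Drawing repeatedly from one small sampled set of seeds is a known device in derandomization (see \cite{HZ}), as is the use of Nisan's generator for linear sketches \cite{Ind}.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm. The near and far inner products are $\alpha=1-R^2/2$ and $\beta=1-c^2R^2/2$. With $\tau(a)=\frac{1-a}{1+a}$ we have $\rho_*=\tau(\alpha)/\tau(\beta)$. We put $a_0=(\beta-1)/2$, so that $-1<a_0<\min(\beta,0)$. The letter $C$ and the $\OO(\cdot)$ notation denote constants that depend only on $R$ and $c$, unless we say otherwise.

The standard Gaussian measure on $\RR^d$ is $\gamma$, and $\mathcal N_a$ is the law of two standard normal variables with correlation $a$. Vectors $X,Y\in\RR^d$ are \emph{$a$-correlated} if the pairs $(X_i,Y_i)$ are independent with law $\mathcal N_a$. For such vectors, $|a|<1$, and a Borel set $A$ with $\gamma(A)>0$, let
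\[
K_A(a)=\Pr[Y\in A\mid X\in A],\qquad \Lambda_A(a)=-\ln K_A(a).
\]
Both functions are smooth on $(-1,1)$, and $K_A(0)=\gamma(A)$.

A family \emph{uses $b$ random bits} if it is uniform on a list of $2^b$ functions. It is \emph{explicit} if the tables describing a function can be computed from the seed in time polynomial in $d$ and $L$. Evaluation time counts arithmetic operations on reals and machine words once these tables are stored.

\section{Main Results}

\begin{theorem}\label{main}
(i) For every $d\ge2$ and every $L\ge L_0(R,c)$ there is an explicit $(R,cR,p_1,e^{-L})$-sensitive family on $S^{d-1}$ with
\[
\rho\le\rho_*+\kappa_*\frac{\ln L}{L}+\frac CL .
\]
It uses $\OO(\ln d+L)$ random bits, and its worst-case evaluation time is $\OO(d\ln L)+e^{\OO(\sqrt L)}$.

(ii) For every $\kappa\in(0,\kappa_*)$ there is an $L_\kappa$ such that, if $L_\kappa\le L\le d^{1/4}$, every $(R,cR,p_1,p_2)$-sensitive family on $S^{d-1}$ with $p_2\ge e^{-L}$ has
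\[
\rho\ge\rho_*+\kappa\frac{\ln L}{L}.
\]
\end{theorem}

\begin{corollary}\label{values}
If $T_0(R,c)\le T\le2d$ and each function of a family takes at most $T$ values, then $\rho\ge\rho_*+\ln\ln T/(C\ln T)$.
\end{corollary}

\begin{theorem}\label{bits}
Let $b(d,\eps)$ be the least number of random bits used by a family on $S^{d-1}$ with $\rho\le\rho_*+\eps$. As $\eps\to0$, uniformly in $d\ge\eps^{-5}$,
\[
b(d,\eps)=\log_2d+(\kappa_*+o(1))\,\frac1\eps\log_2\frac1\eps .
\]
\end{theorem}

The lower bounds in the two theorems assume nothing about the evaluation time or the number of hash values. The next three subsections derive these statements from four lemmas, which are proved in the appendix.

\subsection{Theorem \ref{main} Part (i) Proof Outline}

Let $\lambda$ be a large real parameter, let $n$ be the least integer with $n\ln n\ge\lambda$, and put $\mu=\sqrt{2\lambda/n}$ and $\omega=\mu\sqrt n=\sqrt{2\lambda}$. Then
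\begin{equation}\label{par}
e^\lambda\le n^n\le en\,e^\lambda,\qquad \ln n\le\mu^2\le2\ln n .
\end{equation}
Fix $D=10+16/(1+a_0)$. We first replace $x$ by a short list of numbers whose empirical distribution is nearly Gaussian.

\begin{lemma}\label{sketch}
There are a power of two $k$, with $\lambda\le k\le\lambda^{\OO(1)}$, and an explicit random linear map $z:\RR^d\to\RR^k$ with the following properties. The map uses $\OO(\ln d+\lambda)$ bits and is evaluated in time $\OO(d\ln\lambda)+\lambda^{\OO(1)}$. For all $x,y\in S^{d-1}$ and every product $E\subset\RR^2$ of two intervals, with probability at least $1-e^{-D\lambda}$,
\begin{equation}\label{rect}
\Big|\tfrac1k\#\{i:(z_i(x),z_i(y))\in E\}-\mathcal N_{\langle x,y\rangle}(E)\Big|\le\lambda^{-D}.
\end{equation}
\end{lemma}

Let $[u]=n^{-2}\lfloor n^2u\rfloor$ and $\Gamma=n^{-2}\mathbb Z\cap[-4\mu,4\mu]$, so that $|\Gamma|\le n^3$. Call $z$ \emph{good} for $(x,y)$ if \eqref{rect} holds whenever each factor of $E$ is either $\RR$ or an interval $[u,u+n^{-2})$ with $u\in\Gamma$. This fails with probability at most $2n^6e^{-D\lambda}$.

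For a string $(i_1,\dots,i_j)$ of coordinates of $z$, with $j\le n$, put
\[
S_l(x)=\sum_{s=1}^{l}\big([z_{i_s}(x)]-\mu\big).
\]
The string is \emph{alive} for $x$ if $[z_{i_l}(x)]\in\Gamma$ and $|S_l(x)|\le7\sqrt n$ for all $l\le j$. It is \emph{accepted} by $x$ if, in addition, $j=n$ and $S_n(x)\ge0$. Up to constant factors, acceptance behaves like membership in a Gaussian cap with threshold $\omega$.

\begin{lemma}\label{walk}
Fix a map $z$ that is good for $(x,y)$, and let $i_1,\dots,i_n$ be independent and uniform.
\begin{itemize}
\item[(a)] The string is accepted by $x$ with probability at most $C_1\omega^{-1}e^{-\lambda}$, for a constant $C_1\ge1$.
\item[(b)] Let $a\in[a_0,\alpha]$. The probability that both $x$ and $y$ accept is at least $C^{-1}\omega^{-2}e^{-2\lambda/(1+a)}$ if $\langle x,y\rangle\ge a$, and at most $C\omega^{-2}e^{-2\lambda/(1+a)}$ if $\langle x,y\rangle\le a$.
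\item[(c)] For $j\le n$, the probability that $[z_{i_l}(x)]\in\Gamma$ for all $l\le j$ and $S_j(x)\ge-14\sqrt n$ is at most $6n\,e^{14\omega}n^{-j}$.
\end{itemize}
Parts (a) and (c) also hold for $y$.
\end{lemma}

\paragraph{The hash function.}
Let $M$ be the least power of two with $M\ge8e^{15\omega}$, and let $Q=\lfloor M\omega e^\lambda n^{-n}/(8C_1)\rfloor$. By \eqref{par} we have $1\le Q\le M\omega$ and
\begin{equation}\label{marked}
\frac{\omega e^\lambda}{16C_1}\le\frac{Qn^n}{M}\le\frac{\omega e^\lambda}{8C_1}.
\end{equation}
Index the coordinates of $z$ by the field $\FF_k$, and fix a subset $U\subset\FF_k$ of size $n$. Take a forest of $Q$ complete $n$-ary trees of depth $n$. Its nodes are the tuples $(q,u_1,\dots,u_j)$ with $1\le q\le Q$, $0\le j\le n$ and $u_l\in U$. Sample the following, independently of one another and of $z$:
\begin{itemize}
\item independent uniform elements $t_0,\dots,t_{n-1}\in\FF_k$;
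\item pairwise independent uniform vectors $B(1),\dots,B(Q)\in\FF_k^n$;
\item pairwise independent marks on the leaves, each leaf being marked with probability $1/M$.
\end{itemize}
Since $k^n$, $Qn^n$ and $M$ are all $e^{\OO(\lambda)}$, random affine maps over fields of characteristic two supply these with $\OO(\lambda)$ bits. For $j\ge1$, the node $(q,u_1,\dots,u_j)$ receives the label
\[
B_j(q)+\sum_{l=1}^jt_{j-l}u_l\in\FF_k .
\]
A node is alive, or accepted, if the string of labels on the path to it is. Roots are always alive.

If at most $QM$ nodes are alive for $x$ and some marked leaf is accepted by $x$, let $h(x)$ be the lexicographically first such leaf. Otherwise let $h(x)$ be the private value $(\bot,x)$, which collides with no other point. In a data structure, such a point is left out of the table.

The alive nodes are closed under taking ancestors. A depth-first search that stops after $QM+1$ alive nodes therefore computes $h(x)$ from $z(x)$ in time $QM\lambda^{\OO(1)}=e^{\OO(\sqrt\lambda)}$.

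\begin{proposition}\label{coll}
There is a constant $C_2$ such that, for all $a\in[a_0,\alpha]$,
\begin{align*}
\langle x,y\rangle\ge a&\ \Longrightarrow\ \Pr[h(x)=h(y)]\ge C_2^{-1}\lambda^{-1/2}e^{-\tau(a)\lambda},\\
\langle x,y\rangle\le a&\ \Longrightarrow\ \Pr[h(x)=h(y)]\le C_2\,\lambda^{-1/2}e^{-\tau(a)\lambda}.
\end{align*}
\end{proposition}

\noindent\emph{Proof.}
We may assume $x\ne y$. Fix a good $z$, and let $p$ be the probability that a uniform string is accepted by both points. The label string of each leaf is uniform. A collision requires a marked leaf accepted by both points, so it has probability at most $pQn^n/M$.

For the reverse bound, fix a leaf $v=(q,u_1,\dots,u_n)$. Condition on $v$ being marked and on its label string, assumed to be accepted by both points. Because of the offset $B(q)$, the vector $(t_j)$ is still uniform. Consider a path $(q,u'_1,u'_2,\dots)$ that agrees with $v$ exactly up to depth $l$. At depth $j>l$ its label differs from that on the path to $v$ by
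\[
t_{j-l-1}(u'_{l+1}-u_{l+1})+\text{a linear function of }t_0,\dots,t_{j-l-2}.
\]
This system is triangular with nonzero diagonal, so the labels below depth $l$ are independent and uniform. The same holds, with $l=0$, for a path in any other tree.

A node at depth $j$ on such a path is alive only if $S_j-S_l\ge-14\sqrt n$. For given $l$ and $j$, a tree has at most $n^{j-l}$ such nodes. By Lemma~\ref{walk}(c), the conditional expected number of nodes in any one tree that are alive for $x$ or $y$ is at most
\[
n+1+2n^2\cdot6ne^{14\omega}\le e^{15\omega}\le M/8 .
\]
Thus more than $QM$ nodes are alive for $x$ or $y$ with conditional probability at most $1/8$. By pairwise independence of the marks, another marked leaf in the tree of $v$ is accepted by $x$ or $y$ with probability at most $1/8$. For all the other trees together, this probability is at most $1/4$, by Lemma~\ref{walk}(a) and \eqref{marked}. Hence $h(x)=h(y)=v$ with conditional probability at least $1/2$. These events are disjoint for different $v$, so the collision probability is at least $pQn^n/(2M)$.

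Now apply Lemma~\ref{walk}(b) and \eqref{marked}, noting that $2/(1+a)-1=\tau(a)$. The probability that $z$ is not good is negligible because $D\ge\tau(a_0)+1$. \hfill$\square$

\medskip
Choose $\lambda$ so that $C_2\lambda^{-1/2}e^{-\tau(\beta)\lambda}=e^{-L}$. Then $\tau(\beta)\lambda=L-\frac12\ln L+\OO(1)$, and
\begin{equation}\label{p1}
\ln(1/p_1)=\tau(\alpha)\lambda+\tfrac12\ln\lambda+\OO(1)=\rho_*L+\kappa_*\ln L+\OO(1).
\end{equation}
Since $\lambda=\Theta(L)$, the bounds on time and randomness follow as well. This proves part (i).

\subsection{Theorem \ref{main} Part (ii) Proof Outline}

The lower bound rests on a differential inequality for a single set.

\begin{lemma}\label{deficit}
Let $A\subset\RR^d$ be a Borel set with $\gamma(A)>0$, and put $\Delta_A(a)=\Lambda_A(a)-\frac{1-a^2}{2}|\Lambda_A'(a)|$.
\begin{itemize}
\item[(a)] $\Delta_A(a)\ge0$ for all $a\in(-1,1)$.
\item[(b)] For each $\zeta\in(0,\frac12)$ there is a number $\Lambda_\zeta$, depending only on $\zeta$, such that $\Delta_A(a)\ge(\frac12-\zeta)\ln\Lambda_A(a)$ whenever $\zeta\le|a|\le1-\zeta$ and $\Lambda_A(a)\ge\Lambda_\zeta$.
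\end{itemize}
\end{lemma}

Since $(1/\tau)'=2/(1-a)^2$, we have
\begin{equation}\label{ode}
(\Lambda_A/\tau)'=(1/\tau)'\Big(\Lambda_A+\frac{1-a^2}2\Lambda_A'\Big)\ge(1/\tau)'\,\Delta_A\ge0 .
\end{equation}
Comparing with $a=0$ recovers the usual forward and reverse hypercontractive bounds
\begin{equation}\label{hyp}
K_A(a)\le\gamma(A)^{\tau(a)},\qquad K_A(-a)\ge\gamma(A)^{\tau(-a)}\qquad(0<a<1).
\end{equation}

\paragraph{From the sphere to Gaussian space.}
Take a finite $\eta$-net of $S^{d-1}$, where $0<\eta<1$. Let $\pi(x)$ be the net point nearest to $x/|x|$, with ties broken in a fixed order. By Bernstein's inequality applied to $|X|^2$, $|Y|^2$ and $\langle X,Y\rangle$, any $a$-correlated vectors satisfy
\begin{equation}\label{conc}
\Pr\big[\,|\langle\pi(X),\pi(Y)\rangle-a|>3\eta\,\big]\le\delta:=Ce^{-d\eta^2/C}.
\end{equation}
For a hash function $h$, the map $h\circ\pi$ divides $\RR^d\setminus\{0\}$ into finitely many Borel cells. Let $\mathbf A$ be the cell that contains an independent Gaussian point. Then $\Pr[h(\pi(X))=h(\pi(Y))]=\EE K_{\mathbf A}(a)$, and therefore
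\begin{equation}\label{lift}
\EE K_{\mathbf A}(a)\ge(1-\delta)p_1\ \text{ if }a\ge\alpha+3\eta,\qquad
\EE K_{\mathbf A}(a)\le p_2+\delta\ \text{ if }a\le\beta-3\eta .
\end{equation}

\paragraph{Proof of part (ii).}
Concatenating independent hash functions multiplies $\ln(1/p_2)$ by an integer and preserves $\rho$. We may thus assume $\ln(1/p_2)\in[L/2,L]$. As $\ln L/L$ decreases for large $L$, it is enough to treat $p_2=e^{-L}$.

Let $\eta=1/L$, $\alpha'=\alpha+3\eta$, $\beta'=\beta-3\eta$, and $\rho'=\tau(\alpha')/\tau(\beta')=\rho_*-\OO(1/L)$. Since $d\eta^2\ge L^2$, for large $L$ \eqref{lift} gives
\[
\EE K_{\mathbf A}(\alpha')\ge p_1/2,\qquad \EE K_{\mathbf A}(\beta')\le2e^{-L}.
\]
Fix $\kappa'\in(\kappa,\kappa_*)$. Suppose first that a cell $A$ has $\Lambda_A(\beta')\ge L/2$. By \eqref{ode}, $\Lambda_A\ge L/C$ on $[\beta,\alpha]$. Integrate \eqref{ode} over $[\beta',\alpha']$, using Lemma~\ref{deficit}(b) on $[\beta,\alpha]\setminus(-\zeta,\zeta)$ and part (a) elsewhere. If $\zeta$ is small and then $L$ is large, we obtain
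\[
\Lambda_A(\alpha')-\rho'\Lambda_A(\beta')\ge\tau(\alpha')\Big(\frac1{\tau(\alpha)}-\frac1{\tau(\beta)}-C\zeta\Big)\Big(\frac12-\zeta\Big)\ln\frac LC\ge\kappa'\ln L .
\]
If instead $\Lambda_A(\beta')<L/2$, then \eqref{ode} gives $K_A(\alpha')\le K_A(\beta')^{\rho'}\le e^{(1-\rho')L/2}K_A(\beta')$. Adding the two cases and applying Jensen's inequality,
\[
\frac{p_1}2\le L^{-\kappa'}(2e^{-L})^{\rho'}+2e^{-\rho'L-(1-\rho')L/2}\le CL^{-\kappa'}e^{-\rho_*L}.
\]
Hence $\ln(1/p_1)\ge\rho_*L+\kappa\ln L$ for large $L$. \hfill$\square$

\paragraph{Proof of Corollary \ref{values}.}
Choose constants $\eta>0$ and $a\in(0,1)$ with
\begin{equation}\label{const}
a\ge\alpha+3\eta,\qquad -a\le\beta-3\eta .
\end{equation}
There are at most $T$ cells, so $\EE\gamma(\mathbf A)\ge1/T$. By \eqref{lift}, \eqref{hyp} and Jensen's inequality, $p_2+Ce^{-d/C}\ge T^{-\tau(-a)}$. Since $T_0\le T\le2d$, this gives $p_2\ge T^{-C}$. Apply part (ii) with $L=C\ln T$. \hfill$\square$

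\subsection{Theorem \ref{bits} Proof Outline}

For the upper bound we use Newman's sampling argument \cite{New}. Round each point to a $(1/\lambda)$-net of size at most $(3\lambda)^d$, and then apply the family of Proposition~\ref{coll}. Rounding moves inner products by at most $2/\lambda$, so the composed family is sensitive with
\[
p_1'=\Theta(\lambda^{-1/2}e^{-\tau(\alpha)\lambda}),\qquad p_2'=\Theta(\lambda^{-1/2}e^{-\tau(\beta)\lambda}).
\]
Draw $N$ independent functions from it, where $N$ is the least power of two above $20d\ln(3\lambda)/p_2'$. By Chernoff's bound, a given pair of net points violates $(R,cR,p_1'/2,2p_2')$-sensitivity of this list with probability at most $e^{-Np_2'/8}$. A union bound shows that some list has no violation.

With $e^{-L}=2p_2'$, this list satisfies \eqref{p1} and uses $\log_2d+L\log_2e+\OO(\ln L)$ bits. For any $\kappa>\kappa_*$, the choice $L=\kappa\eps^{-1}\ln(1/\eps)$ gives $\rho\le\rho_*+\eps$ once $\eps$ is small. This proves the upper bound.

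For the lower bound we need to know that the costs of the dimension and of the accuracy add up.

\begin{lemma}\label{count}
Let $d$ be large and $1\le L\le d^{1/4}$. If the uniform distribution on a list of $N$ functions is $(R,cR,p_1,e^{-L})$-sensitive with $p_1>8e^{-L}$, then $N\ge de^L/(CL)$.
\end{lemma}

Suppose that a list of $N$ functions has $\rho\le\rho_*+\eps$, and put $L=\ln(1/p_2)$. Fix $0<\kappa<\kappa'<\kappa_*$ and let $L_1=\kappa\eps^{-1}\ln(1/\eps)$. For small $\eps$ we have $L_1\le d^{1/5}\ln d\le d^{1/4}$ and $\kappa'\ln L_1/L_1>\eps$. Theorem~\ref{main}(ii) then forces $L>L_1$, and in particular $p_1>8p_2$.

If $L\le d^{1/4}$, Lemma~\ref{count} gives $\ln N\ge\ln d+L_1-\ln L_1-C$. If $L>d^{1/4}$, note that every positive collision probability is at least $1/N$. The family is therefore $(R,cR,1/N,e^{-d^{1/4}})$-sensitive, and Theorem~\ref{main}(ii) gives $\ln N\ge\rho_*d^{1/4}\ge\ln d+L_1$. Letting $\kappa\uparrow\kappa_*$ completes the proof. \hfill$\square$

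\section{Open Problems}

Our constants depend on $R$ and $c$. The question in \cite{KW} is also posed for distances that vary with the dimension, and we have not addressed that version.

\begin{problem}
Determine the optimal rate and the optimal number of random bits uniformly over sequences $R=R(d)\to0$.
\end{problem}

The explicit family loses a constant factor in randomness, and we do not claim that its evaluation time is optimal.

\begin{problem}
Is there an explicit family with exponent $\rho_*+\eps$ that uses $(1+o(1))\,b(d,\eps)$ bits and has evaluation time nearly linear in $d$?
\end{problem}

\begin{thebibliography}{99}\small
\bibitem{AK} T.~D. Ahle and J.~B.~T. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. FOCS 2020.
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
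\bibitem{AL} N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.}, 2009.
\bibitem{AILRS} A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. NIPS 2015.
\bibitem{ALRW} A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
\bibitem{AR} A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
\bibitem{BCGL} J. Backhoff-Veraguas, G. Conforti, I. Gentil and C. L\'eonard. The mean field Schr\"odinger problem: ergodic behavior, entropy estimates and functional inequalities. arXiv:1905.02393.
\bibitem{Tour} L. Becchetti, A. Clementi, L. Gual\`a, E. Natale, L. Pep\`e Sciarria and A. Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323.
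\bibitem{BDGL} A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.
\bibitem{Chr} T. Christiani. Optimal Boolean locality-sensitive hashing. arXiv:1812.01557.
\bibitem{CT} G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. arXiv:1912.10555.
\bibitem{Eld} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.}, 2015.
\bibitem{EL} R. Eldan and J.~R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.}, 2018.
\bibitem{Eli} P. Elias. Coding for noisy channels. \emph{IRE Convention Record}, 1955.
\bibitem{GKM} P. Gopalan, D. Kane and R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS 2015.
\bibitem{HZ} W. Hoza and D. Zuckerman. Simple optimal hitting sets for small-success RL. FOCS 2018.
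\bibitem{Ind} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 2006.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
\bibitem{KMN} D. Kane, R. Meka and J. Nelson. Almost optimal explicit Johnson--Lindenstrauss families. RANDOM 2011.
\bibitem{KW} C. Kennedy and R. Ward. Fast cross-polytope locality-sensitive hashing. ITCS 2017. arXiv:1602.06922.
\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{MNP} R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 2007.
\bibitem{New} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 1991.
\bibitem{Nis} N. Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica}, 1992.
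\bibitem{OWZ} R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). arXiv:0912.0250.
\bibitem{TT} K. Terasawa and Y. Tanaka. Spherical LSH for approximate nearest neighbor search on unit hypersphere. WADS 2007.
\bibitem{XZ} Z. Xun and D. Zuckerman. Near-optimal averaging samplers and matrix samplers. CCC 2025.
\end{thebibliography}

\section{Appendix}

Symbols introduced in a subsection are local to it.

\subsection{Proof of Lemma \ref{sketch}}

We use two published results. Both constructions run in polynomial time.
\begin{itemize}
\item \emph{Nisan's generator} \cite{Nis}. From $\OO(\ln m\cdot\ln(mw/\zeta))$ random bits one can generate $m$ bits so that, for every read-once branching program of width $w$ reading them in order, the law of the final state is within total variation distance $\zeta$ of its law under uniform bits.
\item \emph{An averaging sampler} \cite{XZ}. For $\delta<\zeta$, from $s+\OO(\ln(1/\delta))$ random bits one can generate $T=\OO((\zeta^{-2}\ln(1/\delta))^2)$ strings in $\{0,1\}^s$ so that, for each $f:\{0,1\}^s\to[0,1]$, the average of $f$ over these strings is within $\zeta$ of $\EE f$ with probability at least $1-\delta$.
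\end{itemize}

Let $\zeta=\lambda^{-D-1}$ and $a=\langle x,y\rangle$. There are smooth functions $0\le\psi_-\le1_E\le\psi_+\le1$, with derivatives up to order three bounded by $C\zeta^{-3}$, that agree outside the $\zeta$-neighborhoods of the lines bounding $E$. Both marginals of $\mathcal N_a$ are standard normal, so $\int(\psi_+-\psi_-)\,d\mathcal N_a\le C\zeta$. It is therefore enough to show, for each $\psi\in\{\psi_-,\psi_+\}$, that
\begin{equation}\label{smooth}
\Big|\frac1k\sum_i\psi(z_i(x),z_i(y))-\int\psi\,d\mathcal N_a\Big|\le C\zeta
\end{equation}
except with probability $\frac12e^{-D\lambda}$.

\paragraph{Step 1: one nearly Gaussian coordinate.}
Let $x',y'\in\RR^{d_1}$ have a Gram matrix that is entrywise within $C\zeta^4$ of the Gram matrix $\Sigma_a$ of $x,y$. Put $m=\lceil\zeta^{-8}\rceil$. Let $\Xi$ be an $m\times d_1$ matrix of $4$-wise independent signs, and let $w_j=((\Xi x')_j,(\Xi y')_j)\in\RR^2$. Moments up to order four agree with those for independent signs. Hence $\EE|w_j|^4\le C$, and $\Sigma=\frac1m\sum_jw_jw_j^{\mathsf T}$ satisfies $\EE\|\Sigma-\Sigma_a\|\le C\zeta^4$.

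Let $\sigma\in\{\pm1\}^m$ be uniform. Replace the $\sigma_j$ one at a time by Gaussians, using Taylor's formula, and then interpolate linearly between the covariances $\Sigma$ and $\Sigma_a$. This gives
\[
\Big|\EE_\sigma\psi\Big(m^{-1/2}\sum_j\sigma_jw_j\Big)-\int\psi\,d\mathcal N_a\Big|\le C\zeta^{-3}\Big(m^{-3/2}\sum_j|w_j|^3+\|\Sigma-\Sigma_a\|\Big),
\]
and the right side has mean at most $C\zeta$.

Except with probability $C/m$, all $|w_j|\le m$. Rounding each $m^{-1/2}w_j$ to $m^{-2}\mathbb Z^2$ changes the value of $\psi$ by at most $C\zeta^{-3}/m$. The rounded sum is computed from $\sigma$ by a read-once program of width $m^{\OO(1)}$. So we may draw $\sigma$ from Nisan's generator, at a further cost of $C\zeta$. The vector $g=m^{-1/2}\Xi^{\mathsf T}\sigma$ then has a seed of $s=\OO(\ln d_1+\ln^2\lambda)$ bits, and
\[
\Big|\EE\psi(\langle g,x'\rangle,\langle g,y'\rangle)-\int\psi\,d\mathcal N_a\Big|\le C\zeta .
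\]

\paragraph{Step 2: sampling.}
Apply the sampler to the seeds of $g$, with $\delta=\frac14e^{-D\lambda}$. It uses $\OO(\ln d_1+\lambda)$ bits and returns $T\le\lambda^{\OO(1)}$ vectors, where the bound does not depend on $d_1$. Choose a power of two $k\le\lambda^{\OO(1)}$, also independent of $d_1$, with $k\ge T/\zeta$. Repeat the list cyclically to obtain $g_1,\dots,g_k$. This changes the average by at most $\zeta$. Thus the pairs $(\langle g_i,x'\rangle,\langle g_i,y'\rangle)$ satisfy \eqref{smooth} except with probability $\delta$.

\paragraph{Step 3: reducing the dimension first.}
Let $q=2\lceil\lambda/\ln\lambda\rceil$, and let $J$ be the least power of two that is at least $k$ and at least $(4q^{3/2}\lambda^D\zeta^{-4})^2$. Let $H$ be the $\pm1$ Walsh--Hadamard matrix of order $J^2$. Take a diagonal matrix $\mathcal D$ of $2q$-wise independent signs and, independently, $q$-wise independent uniform row indices $r_1,\dots,r_J$. These use $\OO(q\ln J)=\OO(\lambda)$ bits. Define $F:\RR^{J^2}\to\RR^J$ by $(Fv)_j=J^{-1/2}(H\mathcal Dv)_{r_j}$.

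For a unit vector $v$, the variables $Y_j=(H\mathcal Dv)_{r_j}^2$ have mean $1$ given $\mathcal D$. Khintchine's inequality gives $\|Y_j\|_{L^q}\le2q$. Since $q$ is even, the $q$th moment of $\sum_j(Y_j-1)$ is the same as for independent indices. Symmetrization given $\mathcal D$, followed by the inequalities of Khintchine and Minkowski, yields
\[
\big\||Fv|^2-1\big\|_{L^q}\le\frac{2\sqrt{qJ}}{J}\,\|Y_1\|_{L^q}\le\frac{4q^{3/2}}{\sqrt J}\le\lambda^{-D}\zeta^4 .
\]
Pad a vector of $\RR^d$ with zeros, cut it into blocks of length $J^2$, and apply the same $F$ to every block. Call this map $\Phi$. The triangle inequality gives $\||\Phi v|^2-|v|^2\|_{L^q}\le\lambda^{-D}\zeta^4|v|^2$ for all $v\in\RR^d$. Apply Markov's inequality to $v=x$, $y$ and $x-y$. Except with probability $3\lambda^{-Dq}\le\frac14e^{-D\lambda}$, the vectors $x'=\Phi x$ and $y'=\Phi y$ meet the hypothesis of Step 1.

Set $z_i(x)=\langle g_i,\Phi x\rangle$, with $(g_i)$ independent of $\Phi$. Then \eqref{smooth} holds with the required probability. Computing $\Phi x$ takes $\OO((d+J^2)\ln J)$ operations. Its dimension is $d_1\le d/J+J$, so the $k\le J$ inner products take $\OO(d+J^2)$ more. Since $J=\lambda^{\OO(1)}$, the lemma follows. \hfill$\square$

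\subsection{Proof of Lemma \ref{walk}}

\paragraph{Comparison with Gaussian steps.}
Let $\nu$ be the law of $([z_i(x)],[z_i(y)])$ for uniform $i$, restricted to $\Gamma^2$ without renormalizing. Define $\nu'$ in the same way from $\mathcal N_{\langle x,y\rangle}$. Since $z$ is good and $\lambda\ge n$, we have $\|\nu-\nu'\|_1\le n^{6-D}$. For $\max(a_0,\langle x,y\rangle)\le a\le1$, consider the weight
\[
w(u,v)=\exp\Big(\frac{\mu(u+v)-\mu^2}{1+a}\Big).
\]
Because we round down, the Gaussian moment generating function shows that $w\nu'$ has mass at most $1$. On $\Gamma^2$ we have $w\le n^{16/(1+a_0)}$, so $\|w\nu-w\nu'\|_1\le n^{-4}$. The $n$-fold products of $w\nu$ and $w\nu'$ therefore differ by at most $2n^{-3}$ in $\ell_1$.

On a sequence accepted by both points, the product of the $n$ weights is at least $e^{2\lambda/(1+a)}$. Hence replacing the steps by independent samples of $\mathcal N_{\langle x,y\rangle}$ changes the probability of joint acceptance by at most
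\begin{equation}\label{tilt}
2n^{-3}e^{-2\lambda/(1+a)}=o(\omega^{-2})\,e^{-2\lambda/(1+a)}.
\end{equation}

For a single point, use the weight $e^{\mu u-\mu^2/2}$, which is at most $n^8$ on $\Gamma$. The same argument shows that the weighted law of one step, restricted to $\Gamma$, has mass at most $1+n^{-4}$. It also shows that the probability of acceptance is within $2n^{-3}e^{-\lambda}$ of its value for Gaussian steps. That value is at most $\Pr[\mathcal N(0,1)\ge\omega]\le\omega^{-1}e^{-\lambda}$, which proves (a).

On the event in (c), the product of the first $j$ weights is $e^{\mu S_j+j\lambda/n}$. By \eqref{par} this is at least $e^{-14\omega}n^j/(en)$. Markov's inequality proves (c).

\paragraph{The Gaussian estimates for (b).}
Let $(g_j,g_j')_{j\le n}$ be the Gaussian steps, and put $G=n^{-1/2}\sum g_j$ and $G'=n^{-1/2}\sum g'_j$.

Suppose $\langle x,y\rangle\le a\le\alpha$. Joint acceptance implies $G,G'\ge\omega$. By Slepian's inequality this has probability at most $\mathcal N_a([\omega,\infty)^2)$. Bounding the concave logarithm of the density by its tangent plane at $(\omega,\omega)$ gives
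\[
\mathcal N_a([\omega,\infty)^2)\le\frac{(1+a)^2}{2\pi\sqrt{1-a^2}}\;\omega^{-2}e^{-\omega^2/(1+a)}.
\]
Together with \eqref{tilt}, this is the upper bound.

The claimed lower bound increases with $a$, so it suffices to prove it for $a=\langle x,y\rangle\in[a_0,1]$. The variables $(G+G')/2$ and $(G-G')/2$ are independent, with variances $(1\pm a)/2$. Require the first to lie in $[\omega+2/\omega,\omega+3/\omega]$ and the second in $[-1/\omega,1/\omega]$. This shows that
\[
\Pr\big[G,G'\in[\omega+1/\omega,\omega+4/\omega]\big]\ge C^{-1}\omega^{-2}e^{-\omega^2/(1+a)}.
\]
The centered steps $g_j-G/\sqrt n$ and $g_j'-G'/\sqrt n$ are jointly independent of $(G,G')$. With probability at least $1-4ne^{-2\mu^2}-2/9\ge1/2$, they are all at most $2\mu$ in absolute value and all their partial sums are at most $6\sqrt n$ in absolute value. Here we used Kolmogorov's inequality for the two uncentered walks at level $3\sqrt n$.

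When both events occur, all rounded steps lie in $\Gamma$, and for both points
\[
|S_l|\le6\sqrt n+4/\mu+1/n\le7\sqrt n,\qquad S_n\ge1/\mu-1/n\ge0 .
\]
So both points accept, and \eqref{tilt} finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{deficit}}

By continuity we may assume $a\ne0$. Write $a=\sigma e^{-t}$ with $\sigma=\pm1$ and $t>0$. Let $f=1_A$ and $g=1_{\sigma A}$, and let
\[
P_s\varphi(x)=\int\varphi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,y\big)\,d\gamma(y)
\]
be the Ornstein--Uhlenbeck semigroup. Put $Z=\int fP_tg\,d\gamma=\gamma(A)e^{-\Lambda}$, where $\Lambda=\Lambda_A(a)$. In these variables
\[
\Delta:=\Delta_A(a)=\Lambda-\sinh t\,|d\Lambda/dt| .
\]

\paragraph{Step 1: the conditioned process.}
Take the stationary process $dX_r=-X_r\,dr+\sqrt2\,dB_r$ and condition it on $X_0\in A$ and $X_t\in\sigma A$. All expectations below refer to the conditioned law, under which $X_r$ has density $P_rf\cdot P_{t-r}g/Z$ with respect to $\gamma$. For $0\le r<t$ define
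\[
V_r=-\ln P_{t-r}g(X_r),\qquad m_r=e^{-r}\nabla\ln P_{t-r}g(X_r),\qquad \chi(r)=\EE|m_r|^2,\qquad b_r=\frac{e^{2t}-e^{2r}}2 .
\]
For $0<r<t$ let $\tilde m_r=e^{r-t}\nabla\ln P_rf(X_r)$. We need five facts.

\emph{(F1) $\delta_r:=V_r-b_r|m_r|^2\ge0$.} For fixed $x$ and $s$, $P_sg(x)$ is the Gaussian measure of a set $E$. Differentiating the Gaussian kernel gives $\nabla\ln P_sg(x)=(e^{2s}-1)^{-1/2}\bar y$, where $\bar y$ is the mean of $\gamma$ conditioned on $E$. By Jensen's inequality,
\[
e^{|\bar y|^2}\le\gamma(E)^{-1}\int_Ee^{\langle\bar y,y\rangle}d\gamma(y)\le e^{|\bar y|^2/2}/\gamma(E).
\]
So $|\bar y|^2/2\le-\ln\gamma(E)$, which is the claim for $s=t-r$.

\emph{(F2) The process $m_r$ is a square-integrable martingale on $[0,t)$. For a one-dimensional Brownian motion $W$,}
\begin{equation}\label{ito}
dV_r=-e^{2r}|m_r|^2dr-\sqrt2\,e^r|m_r|\,dW_r,\qquad \EE V_r=\int_r^te^{2s}\chi(s)\,ds .
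\end{equation}
With $p=P_{t-r}g$ we have $\EE V_r\le Z^{-1}\int p\ln(1/p)\,d\gamma$. This is finite, and it tends to $0$ as $r\to t$, because $p$ tends in $L^1(\gamma)$ to an indicator. By (F1), $\chi(r)<\infty$. The conditioned process has transition operator $\varphi\mapsto P_{s-r}(\varphi P_{t-s}g)/P_{t-r}g$ from time $r$ to time $s$. The martingale property thus follows from $\nabla P_u=e^{-u}P_u\nabla$. By Girsanov's theorem, $dX_r=(-X_r+2e^rm_r)\,dr+\sqrt2\,dB'_r$ for a Brownian motion $B'$. It\^o's formula gives the first identity in \eqref{ito}, with $dW=\langle m/|m|,dB'\rangle$; a fixed unit vector is used where $m=0$. Taking expectations and using $\EE V_s\to0$ as $s\to t$ gives the second.

\emph{(F3) $|\tilde m_{t-s}|$ has the same law as $|m_s|$.} Indeed, $(\sigma X_{t-r})_r$ has the same law as $(X_r)_r$, and $P_ug(x)=P_uf(\sigma x)$.

\emph{(F4) $d\Lambda/dt=e^t\,\EE\langle m_r,\tilde m_r\rangle$ for every $r\in(0,t)$.} By self-adjointness of the semigroup and Gaussian integration by parts, $-dZ/dt=\int\langle\nabla P_rf,\nabla P_{t-r}g\rangle\,d\gamma$. Divide by $Z$.

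\emph{(F5) $D_0:=\Lambda-\EE V_0\ge0$, and $\EE|V_0-\Lambda|\le D_0+1$.} The law of $X_0$ has density $e^{\Lambda-V_0}$ with respect to $\gamma$ conditioned on $A$. So $D_0$ is a relative entropy, and $\EE(V_0-\Lambda)_+\le\sup_{u\ge0}ue^{-u}<1/2$.

\paragraph{Step 2: pairing the times $s$ and $t-s$.}
For $0<s<t/2$ put $\theta=t-2s$, $U_s=|m_{t-s}|$ and $\tilde U_s=|\tilde m_{t-s}|$. By (F2) and (F3),
\[
\phi(s):=\EE(U_s^2-\tilde U_s^2)=\chi(t-s)-\chi(s)=\EE|m_{t-s}-m_s|^2
\]
is nonnegative and nonincreasing in $s$, and
\[
\EE V_0=e^t\int_0^{t/2}\EE\big(e^\theta U_s^2+e^{-\theta}\tilde U_s^2\big)\,ds .
\]
By (F4), $|d\Lambda/dt|\le e^t\,\EE U_s\tilde U_s$ for each $s$. Also $\sinh t=\int_0^{t/2}2\cosh\theta\,ds$. The identity
\[
e^\theta u^2+e^{-\theta}v^2-2uv\cosh\theta=(u-v)^2\cosh\theta+(u^2-v^2)\sinh\theta
\]
now gives
\begin{equation}\label{key}
\Delta\ge D_0+e^t\int_0^{t/2}\Big(\cosh\theta\;\EE(U_s-\tilde U_s)^2+\sinh\theta\;\phi(s)\Big)\,ds .
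\end{equation}
Every term is nonnegative, which proves (a).

For (b), let $H=\ln\Lambda$. We may assume $\Delta\le H$, since otherwise there is nothing to prove. From here on constants depend only on $\zeta$, which confines $t$ to a compact subset of $(0,\infty)$. All limits are taken as $\Lambda\to\infty$, uniformly in $d$, $A$ and $t$. We will show that $U_s$ has Gaussian fluctuations of order $s^{-1/2}$, whereas $|m_s|$ and $\tilde U_s$ are nearly constant on that scale.

\paragraph{Step 3: an approximate equation for $|m_r|^2$.}
By \eqref{key}, $D_0\le H$ and $\int_0^{t/4}\phi\le CH$. Monotonicity then gives $\int_0^{t/2}\phi\le CH$ and $\phi(s)\le CH/s$. By \eqref{ito},
\[
\EE\delta_r=\int_r^te^{2s}\big(\chi(s)-\chi(r)\big)\,ds .
\]
The function $\chi$ is nondecreasing. Moreover $\chi(s)-\chi(t/2)\le\phi(t-s)$ for $s>t/2$, and $\chi(t/2)-\chi(r)\le\phi(r)$ for $r<t/2$. Hence
\begin{equation}\label{delta}
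\EE\delta_r\le CH+C\phi(r)1_{\{r<t/2\}}\qquad(0<r<t).
\end{equation}
Put $\ell=\sqrt{\Lambda/b_0}$ and $w_r=e^r/(\sqrt2\,b_r)\le C/(t-r)$. Apply \eqref{ito} to $V_r/b_r$, using $db_r=-e^{2r}dr$. This gives
\begin{equation}\label{approx}
|m_r|^2-\ell^2=-2I_r+\mathcal E_r,
\end{equation}
where
\[
I_r=\int_0^rw_s|m_s|\,dW_s,\qquad \mathcal E_r=\frac{V_0-\Lambda}{b_0}+\int_0^r\frac{e^{2s}\delta_s}{b_s^2}\,ds-\frac{\delta_r}{b_r}.
\]
By (F1), (F5) and \eqref{delta},
\begin{equation}\label{err}
\EE|\mathcal E_r|\le CH/\min(r,t-r).
\end{equation}

Let $s_0=H^3/\Lambda$, so that $H/(\ell\sqrt s)\le CH^{-1/2}=o(1)$ for all $s\ge s_0$. Taking expectations in \eqref{approx} at $r=t-s_0$ gives $\chi(t-s_0)\le C\ell^2$. Therefore $\chi(r)\le C\ell^2$ and $\EE I_r^2\le C\ell^2/(t-r)$ for all $r\le t-s_0$. Returning to \eqref{approx}, we obtain for $s_0\le s\le t/2$
\begin{equation}\label{two}
\EE\big||m_s|^2-\ell^2\big|\le C\ell+CH/s,\qquad \EE\big||m_{t-s}|^2-\ell^2\big|\le C\ell/\sqrt s .
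\end{equation}
For $s\le s_0$ the first expectation is at most $C\ell^2$. Its integral over $[0,t/2]$ is thus at most $C(H^3+\ell+H^2)\le C\ell$.

\paragraph{Step 4: Gaussian fluctuations.}
Let $s\in[s_0,1/H]$. The estimates that follow are uniform in $s$. By the first bound in \eqref{two} and by (F3),
\begin{equation}\label{flat}
\sqrt s\;\EE|\tilde U_s-\ell|=\sqrt s\;\EE\big||m_s|-\ell\big|\le C\sqrt s+\frac{CH}{\ell\sqrt s}=o(1).
\end{equation}
The variable $G_s=-\sqrt s\int_0^{t-s}w_r\,dW_r$ is a centered Gaussian, with variance
\[
\frac s2\Big(\frac1{b_{t-s}}-\frac1{b_0}\Big)=(1+o(1))\,\frac{e^{-2t}}2 .
\]
Since $(|m_r|-\ell)^2\le||m_r|^2-\ell^2|$, It\^o's isometry and the bounds of Step 3 give
\[
\EE\Big(I_{t-s}+\frac{\ell\,G_s}{\sqrt s}\Big)^2=\int_0^{t-s}w_r^2\,\EE(|m_r|-\ell)^2\,dr\le C\ell+C\ell\int_s^{t/2}u^{-5/2}du\le C\ell s^{-3/2}.
\]
Put $\xi_s=\sqrt s\,(U_s^2-\ell^2)/(2\ell)$. By \eqref{approx} and \eqref{err},
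\[
\EE|\xi_s-G_s|\le C(\ell\sqrt s)^{-1/2}+\frac{CH}{\ell\sqrt s}=o(1).
\]
Furthermore $\sqrt s\,|U_s-\ell|\le2|\xi_s|$, so
\[
0\le\xi_s-\sqrt s\,(U_s-\ell)=\frac{\sqrt s\,(U_s-\ell)^2}{2\ell}\le\frac{2\xi_s^2}{\ell\sqrt s}.
\]
The right side tends to $0$ in probability, because $\EE|\xi_s|\le C$.

Combining this with \eqref{flat}, both $\sqrt s\,(U_s-\tilde U_s)$ and $\sqrt s\,(U_s-|m_s|)$ differ from $G_s$ by a quantity that tends to $0$ in probability. Test them against the bounded Lipschitz function $u\mapsto\min(u^2,T)$, and then let $T\to\infty$. We find
\[
\EE(U_s-\tilde U_s)^2\ge(1-o(1))\frac{e^{-2t}}{2s},\qquad \phi(s)\ge\EE(U_s-|m_s|)^2\ge(1-o(1))\frac{e^{-2t}}{2s}.
\]
Insert these bounds in \eqref{key}. Since $\cosh\theta+\sinh\theta=e^{t-2s}$,
\[
\Delta\ge(1-o(1))\int_{s_0}^{1/H}\frac{e^{-2s}}{2s}\,ds=\Big(\frac12-o(1)\Big)\ln\frac{\Lambda}{H^4}=\Big(\frac12-o(1)\Big)\ln\Lambda .
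\]
This proves (b). \hfill$\square$

\subsection{Proof of Lemma \ref{count}}

Write $p_2=e^{-L}$. Take constants $\eta$ and $a$ as in \eqref{const}, and lift the $N$ functions to partitions of Gaussian space. Call a cell $A$ \emph{large} if $\gamma(A)^{\tau(a)}\ge p_1/4$. Each partition has at most $e^{CL}$ large cells.

By \eqref{lift} and \eqref{hyp}, $\EE\gamma(\mathbf A)^{\tau(a)}\ge p_1/2$, so $\mathbf A$ is large with probability at least $p_1/4$. Let $\Omega$ be the set of points that lie in a large cell for at least $p_1N/8$ of the $N$ partitions. Then $\gamma(\Omega)\ge p_1/8>e^{-L}$.

Put $j=\lfloor p_2N\rfloor+1$. Since $p_1N/8>p_2N$, each point of $\Omega$ lies in an intersection of large cells from $j$ different partitions. The number of such intersections is at most
\[
\binom Nje^{CLj}\le(e/p_2)^je^{CLj}\le e^{C'Lj}.
\]
Let $E$ be one of them. If $X,Y\in E$, then $\pi(X)$ and $\pi(Y)$ collide under more than $p_2N$ functions, so $\langle\pi(X),\pi(Y)\rangle>\beta$. By \eqref{conc}, a $(-a)$-correlated pair therefore lies in $E\times E$ with probability at most $Ce^{-d/C}$. By \eqref{hyp}, this probability is at least $\gamma(E)^{1+\tau(-a)}$. Hence $\gamma(E)\le Ce^{-d/C}$, with a new constant, and
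\[
e^{-L}\le\gamma(\Omega)\le Ce^{C'Lj-d/C}.
\]
For large $d$ this forces $j\ge d/(C''L)\ge2$. Finally $p_2N\ge j-1\ge j/2$, which is the claim. \hfill$\square$

\end{document}
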